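# The worst-case value of a plant model under performance and input constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much input is lost by not knowing a strict-feedback plant that must meet prescribed Performance and Input Constraints (PIC). The unknown functions are smooth and time-invariant, with bounds on their values but none on their derivatives. If the first two state equations are known and the second carries a disturbance, however small, we prove that nothing is lost in the worst case. The infimal input bound with which one memoryless sampled feedback serves all plants equals the infimal bound with which each plant can be served by a controller designed from its exact model. The feedback is not given in closed form. Examples show that the two bounds can differ by an arbitrarily large factor if the first equation is unknown, if the second is unknown, or if there are no disturbances.

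## I. Introduction

A tracking controller is commonly asked to respect two kinds of constraints. A performance constraint confines the tracking error to a funnel, and an input constraint bounds the actuator command. The two compete, so prescribed performance and input constraints (PIC) can be met only if the input bound is large enough.

Without an input bound, funnel control [2] and prescribed performance control [3], [4] enforce the funnel for large classes of unknown systems. The design in [4] is approximation-free, meaning that it makes no attempt to estimate the unknown dynamics. With an input bound, one may let the funnel widen [5] or impose a sufficient feasibility condition [6], [7]. Mishra and Jagtap [1] give such a condition for time-invariant strict-feedback systems of any order, in terms of bounds on the unknown functions and disturbances. More recently, Dong, Guo and Berger [8] computed the least input for an uncertain scalar position-velocity system and compared it with a sufficient level for their feedback.

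These results leave open where the difficulty lies. Suppose that no approximation-free controller can guarantee the PIC for the class of plants in [1]. Is this because the plant is unknown, or does the class contain a plant that defeats even a controller with its exact model? Only in the first case could identification or learning improve a feasibility condition based on the given bounds.

The closest results we know treat uncertainty as an opponent. Under a saddle-point condition, positional strategies in a differential game do as well as strategies that see the opponent's current move [9]. Blanchini [10] showed, under convexity assumptions, that measuring the current parameter does not help to stabilize a continuous-time linear parameter-varying system. Safety analysis also often replaces an unknown function by an opponent [11]. In all these settings the future of the uncertainty remains hidden. For a fixed unknown plant the picture can differ: memory is essential for stabilizing some compact families of discrete-time linear systems [12].

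In our question the plant is fixed first and then disclosed completely. The opponent's optimal strategy cannot simply be used as that plant. It depends on time, the reference and the whole state, whereas the $i$th equation may depend only on the first $i$ states. Our contributions are as follows.

1. If the first two equations are known and the second has a nonzero disturbance bound, approximation-free and model-based control have exactly the same worst-case input threshold.
2. Under these hypotheses, every plant can be turned into a nearly worst one by a smooth change over a planar set of arbitrarily small area. The change can be made invisible in any given finite set of experiments.
3. The equality can fail by an arbitrarily large factor if either of the first two equations is unknown, or if there are no disturbances.

As in [1], no bound is placed on the derivatives of the unknown functions, and our construction uses this freedom. The feedback uses the extremal shift of Krasovskii and Subbotin [9], with sampling as in [13], and a standard quadratic stabilization estimate (cf. [14]). The new ingredient is the hard plant. It is related in spirit to Hájek's observation that small state perturbations make a discontinuous equation behave like a differential inclusion [15], and to the approximation of Finsler metrics by Riemannian ones [16].

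Section II formulates the problem. Section III gives the controller and the main theorems, and Section IV proves the equality. Section V contains the examples, and Section VI concludes.

**Notations:** $\mathbb N_n=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. For a vector $x$ we write $\bar x_i=[x_1,\dots,x_i]^T$; the symbols $\bar g_i,\bar d_i,\bar v_0,\bar\upsilon$ denote scalar bounds. We set $\operatorname{sgn}0=1$. Area means planar Lebesgue measure.

## II. Preliminaries and the Problem Statement

Consider the strict-feedback system
$$
\dot\xi_i=f_i(\bar\xi_i)+g_i(\bar\xi_i)\,\xi_{i+1}+d_i,\qquad i\in\mathbb N_n, \tag{1}
$$
with input $\xi_{n+1}=\upsilon$ and output $\xi_1$. The tracking error is $z_1=\xi_1-y_d$, and the funnel is
$$
\psi(t)=(p-q)e^{-\mu t}+q,\qquad p\ge q>0,\quad \mu>0.
$$

**Assumption 1.** Each $f_i$ is smooth, and $|f_i(\bar\xi_i)|\le k_i\|\bar\xi_i\|$.

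**Assumption 2.** Each $g_i$ is smooth, and $0<\underline g_i\le g_i(\bar\xi_i)\le\bar g_i$.

**Assumption 3.** The reference $y_d$ is continuous and piecewise continuously differentiable, with $|y_d|\le\bar v_0$ and $|\dot y_d|\le r_0$.

**Assumption 4.** Each $d_i$ is piecewise continuous, with $|d_i|\le\bar d_i$.

*Remark 1.* These are the assumptions of [1], except that $\dot y_d$ may jump and $\underline g_i>0$ is stated explicitly. The feasibility condition of [1] already forces the latter. Although $k_i$ is called a Lipschitz constant there, Assumption 1 is only a growth bound.

Let $I\subseteq\mathbb N_n$ index the *unknown equations*. For $i\notin I$, the pair $(f_i,g_i)$ is fixed and known. Let $\mathcal P$ be the class of all plants that have these known equations and satisfy Assumptions 1 and 2 with the given constants.

Fix a nonempty compact set $\Omega$ of initial pairs $(y_d(0),\xi(0))$ on which $|y_d(0)|\le\bar v_0$ and $|z_1(0)|<p$. A *scenario* consists of an initial state, a reference and a disturbance consistent with $\Omega$ and Assumptions 3 and 4. A controller *meets the PIC with bound* $\bar\upsilon$ on a plant if, in every scenario,
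$$
|z_1(t)|<\psi(t),\qquad |\upsilon(t)|\le\bar\upsilon,\qquad t\ge0 .
$$
All states are then bounded, by Lemma 1 below. We compare two kinds of controllers.

- A *model-based controller* for a plant $P$ assigns a measurable input to each scenario. The only restriction is causality: scenarios that agree on $[0,t)$ receive inputs that agree almost everywhere on $[0,t)$. It may therefore use $P$, unlimited memory and the current disturbance.
- An *approximation-free controller* consists of a period $h>0$ and a map $K$, both common to all $P\in\mathcal P$. With $t_j=jh$, it applies $\upsilon(t)=K(t_j,y_d(t_j),\xi(t_j))$ on $[t_j,t_{j+1})$.

Let $U(P)$ be the infimum of the bounds with which a model-based controller meets the PIC on $P$, and put
$$
U_{\rm mod}=\sup_{P\in\mathcal P}U(P).
$$
Let $U_{\rm af}$ be the infimum of the bounds with which one approximation-free controller meets the PIC on all of $\mathcal P$. Clearly $U_{\rm mod}\le U_{\rm af}$. Allowing the common controller to adapt or learn gives a threshold between the two.

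*Control Goal:* Determine when an approximation-free controller meets the PIC with every bound above $U_{\rm mod}$.

## III. Controller Design

### A. Philosophy behind the design

A *mode* $m$ is a choice of extreme values for all uncertain quantities. It sets $d_i=d_i^m\in\{\pm\bar d_i\}$ for every $i$. For $i\in I$, it also sets $f_i=\pm k_i\|\bar\xi_i\|$ and $g_i\in\{\underline g_i,\bar g_i\}$. There are finitely many modes. Write $F^m(\xi,\upsilon)$ for the right-hand side of (1) in mode $m$.

We seek a *test plant* $\hat P$ with three properties:

(P1) It belongs to $\mathcal P$.

(P2) At any time, the disturbance can make it imitate any mode for a short interval.

(P3) The input cannot prevent this imitation.

To obtain them, we draw many short, thin lanes in the $(\xi_1,\xi_2)$-plane. Over each lane, the unknown equations take the values of one mode. This respects the triangular structure when $I\subseteq\{3,\dots,n\}$.

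The disturbance $d_2$ acts directly on $\dot\xi_2$, while the input reaches $\dot\xi_2$ only through an integrator. Over a short interval it is therefore $d_2$ that selects the lane. A controller that succeeds on $\hat P$ must cope with every mode, and its closed-loop states can guide any other plant.

### B. Proposed approximation-free controller

The design parameters are a small number $\lambda>0$ and a positive definite matrix $S$, both chosen in Section IV. Put $h=\lambda^3$ and $V(e)=e^TSe$. Choose $\theta_0\in(0,1)$ with $|z_1(0)|\le\theta_0p$ on $\Omega$, and define
$$
\sigma(\theta)=\operatorname{sgn}(\theta)\,\frac{\max\{|\theta|-\theta_0,0\}}{1-\theta_0}.
$$

Suppose that a model-based controller meets the PIC with bound $\bar\upsilon$ on $\hat P$. Let $R_j(y)$ be the set of its closed-loop states at time $t_j$, over all scenarios with $y_d(t_j)=y$. Given $(t_j,y,\xi)$, call $\hat\xi\in R_j(y)$ a *guide* if
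$$
V(e)\le1,\qquad\text{where}\quad e=\frac{\xi-\hat\xi}{\lambda}+\sigma\!\left(\frac{\hat\xi_1-y}{\psi(t_j)}\right)[1,0,\dots,0]^T. \tag{2}
$$
The second term of $e$ shifts the target away from the funnel boundary.

For each triple $(t_j,y,\xi)$ that has a guide, select one in advance. With an extra input allowance $\Delta>0$, set
$$
K(t_j,y,\xi)=-(\bar\upsilon+\Delta)\operatorname{sgn}\,(Se)_n . \tag{3}
$$
Set $K=0$ elsewhere. The selected guide depends only on the current triple, so (3) has no memory.

The main results are the following.

**Theorem 1.** *Let Assumptions 1–4 hold with $n\ge3$, $I\subseteq\{3,\dots,n\}$ and $\bar d_2>0$. Then*
$$
U_{\rm af}=U_{\rm mod}. \tag{4}
$$
*More precisely, fix $\bar\upsilon>0$, a plant $P^0\in\mathcal P$ and a compact set $Z\subset\mathbb R^2$ of zero area. For every $\Delta\in(0,1]$ there is $\hat P\in\mathcal P$ with the following properties.*

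*(i) If a model-based controller meets the PIC with bound $\bar\upsilon$ on $\hat P$, then (3) meets the PIC with bound $\bar\upsilon+\Delta$ on every plant in $\mathcal P$. This remains true if $f_i,g_i$, $i\in I$, are replaced by measurable time signals obeying the same bounds along the motion.*

*(ii) $\hat P$ coincides with $P^0$ unless $(\xi_1,\xi_2)$ lies in a compact set that has area less than $\Delta$ and is disjoint from $Z$.*

*(iii) If $Z$ is empty, the first derivatives of the functions of $\hat P$ are $O(\Delta^{-54})$ on each bounded set.*

*Proof.* See Section IV-B. ∎

**Theorem 2.** *In each of the following cases there is a family of problems satisfying Assumptions 1–4 along which $U_{\rm mod}$ stays bounded and $U_{\rm af}$ tends to infinity:*

*(a) $I=\{1\}$, any fixed $n\ge3$, and all $\bar d_i>0$;*

*(b) $I=\{2\}$, $n=3$, and all $\bar d_i>0$;*

*(c) $I=\{3\}$, $n=4$, and all $\bar d_i=0$.*

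*Proof.* See Examples 1–3 in Section V. ∎

*Remark 2.* In [1] all equations are unknown. If $n\ge3$ and $\bar d_2>0$, Theorem 1 applies to each choice of the first two. Hence a memoryless controller that is told only these two equations has the same worst-case threshold as an arbitrary controller that is told all $n$. Since $\Omega$ may be a single point, this also holds for each initial condition separately.

*Remark 3.* Finitely many experiments of finite duration on $P^0$ project to a compact set $Z$ of zero area. By (ii), $\hat P$ reproduces them exactly. Under the hypotheses of Theorem 1, restricting $\mathcal P$ to the plants consistent with such data lowers neither threshold.

*Remark 4.* By (i), treating the unknown functions as an opponent, as in [11], does not raise the threshold in this setting. By (iii), the test plant needs only polynomially large derivatives. The exponent is independent of $n$ and has not been optimized.

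## IV. Stability Analysis

### A. Preliminaries for stability analysis

The first two lemmas are routine.

**Lemma 1.** *There is a constant $C_0$, depending only on $n$ and the $k_i,\underline g_i,\bar g_i$, such that on every time interval of length one,*
$$
\sup\|\xi\|\le C_0\big(\sup|\xi_1|+\sup|\upsilon|+\sup\|d\|\big).
$$
*This holds for every solution of (1), also when $f_i,g_i$ are measurable signals obeying the bounds of Assumptions 1 and 2.*

*Proof.* See Appendix A. ∎

**Lemma 2.** *For every $\Lambda>0$ there are a positive definite matrix $S$ and a constant $\kappa>0$ such that $V(e)\ge4e_1^2$ and*
$$
2e^TSv\le\tfrac12-V(e)+\kappa(Se)_n^2
$$
*for all $e,v\in\mathbb R^n$ that satisfy, with $e_{n+1}=0$ and some $b_i\in[\underline g_i,\bar g_i]$,*
$$
|v_i-b_ie_{i+1}|\le\Lambda(1+\|\bar e_i\|),\qquad i\in\mathbb N_n. \tag{5}
$$

*Proof.* See Appendix B. ∎

For the rest of this section, assume the hypotheses of Theorem 1 and fix $\bar\upsilon$, $P^0$ and $Z$. By Lemma 1, there is $B$ such that $\|\xi\|\le B$ whenever the PIC are met with bound $\bar\upsilon$ on any plant in $\mathcal P$.

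Unless stated otherwise, constants in $O(\cdot)$ depend only on $\bar\upsilon$ and the data of Section II. In particular, they do not depend on $\lambda$, $\Delta$, $S$, or derivatives of the unknown functions.

**Lemma 3.** *For every sufficiently small $\lambda$ there is $\hat P\in\mathcal P$ with the following properties.*

*(a) It differs from $P^0$ only over a compact planar set of area $O(\lambda^{15})$ disjoint from $Z$. If $Z$ is empty, its first derivatives are $O(\lambda^{-54})$ on each bounded set, with a constant that also depends on that set and on $P^0$.*

*(b) Suppose that a model-based controller meets the PIC with bound $\bar\upsilon$ on $\hat P$. Given a scenario, a time $t_*$ and a mode $m$, the disturbance can be redefined from $t_*$ on so that the closed-loop state $\hat\xi$ and input $\hat\upsilon$ satisfy*
$$
\hat\xi(t_*+h)-\hat\xi(t_*)=\int_{t_*}^{t_*+h}F^m\big(\hat\xi(t_*),\hat\upsilon(t)\big)\,dt+O(\lambda h). \tag{6}
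$$

*Proof.* Besides $h=\lambda^3$, we use a merging time $\tau=\lambda^4$, a grid spacing $s=\lambda^{10}$ and a lane width $\eta=\lambda^{33}$.

*Step 1: Candidate lanes.* Let $A$ bound $|f_2+g_2\xi_3|+\bar d_2$ on $\|\xi\|\le B$. Consider the triples $(m,a,x)$ in which $m$ is a mode,
$$
a\in\lambda(\mathbb Z+\tfrac12),\quad |a|\le A,\qquad x\in(s\mathbb Z)^2,\quad \|x\|\le B+1 .
$$
Number them $l=1,\dots,N$, where $N=O(\lambda^{-21})$.

For a triple and a shift $\beta\in[0,s]$, let $\gamma:[0,h]\to\mathbb R^2$ solve
$$
\dot\gamma_1=f_1(\gamma_1)+g_1(\gamma_1)\gamma_2+d_1^m,\qquad \dot\gamma_2=a,\qquad \gamma(0)=x+(\beta,0). \tag{7}
$$
The map $(t,\beta)\mapsto\gamma(t)$ is injective. Indeed, $\gamma_2$ determines $t$, and uniqueness of solutions then determines $\beta$. Its Jacobian has modulus $|a|\,\partial_\beta\gamma_1=|a|(1+O(h))\ge\lambda/4$.

Let $E$ be an open planar set. Changing variables and averaging over $\beta$ shows that some shift satisfies
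$$
\operatorname{meas}\{t:\gamma(t)\in E\}\le\frac{4\operatorname{area}(E)}{\lambda s}. \tag{8}
$$

*Step 2: Choice of lanes.* Let $E_0\supseteq Z$ be open with area at most $\lambda^{15}$. Given $E_{l-1}$, choose the curve $\gamma^l$ for the $l$th triple so that (8) holds with $E=E_{l-1}$. Let $E_l$ be the union of $E_{l-1}$ and the open $3\eta$-neighbourhood of $\gamma^l$.

Each curve has length $O(h)$, so every $E_l$ has area $O(\lambda^{15}+N\eta h)=O(\lambda^{15})$. Thus
$$
\operatorname{meas}\{t:\gamma^l(t)\in E_{l-1}\}=O(\lambda^4)=O(\lambda h). \tag{9}
$$

*Step 3: The plant.* For $l\ge1$, take a smooth $\chi_l:\mathbb R^2\to[0,1]$ that equals one within distance $\eta$ of $\gamma^l$, vanishes beyond distance $2\eta$, and has gradient $O(1/\eta)$. Take a smooth $\chi_0:\mathbb R^2\to[0,1]$ that equals one near $Z$ and has compact support in $E_0$. If $Z$ is empty, take $\chi_0=0$.

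For $l\ge1$, let $P^l\in\mathcal P$ be the plant given by the mode of the $l$th triple, with $\|\bar\xi_i\|$ replaced by $\sqrt{\|\bar\xi_i\|^2+\lambda^2}-\lambda$. This smoothing preserves Assumption 1 and changes $f_i$ by at most $k_i\lambda$. Combining the functions of plants pointwise, define
$$
Q^{N+1}=P^0,\qquad Q^l=\chi_lP^l+(1-\chi_l)Q^{l+1}\quad(l=N,\dots,0),\qquad \hat P=Q^0 .
$$
The weights depend only on $(\xi_1,\xi_2)$, and only equations in $I$ change. Hence $\hat P\in\mathcal P$.

The area claim in (a) follows from Step 2. If $Z$ is empty, each stage adds $O(1/\eta)$ to the derivative bound on a bounded set. The total is $O(N/\eta)=O(\lambda^{-54})$, which proves (a).

The supports of $\chi_0,\dots,\chi_{l-1}$ are compact subsets of $E_{l-1}$. So there is $\eta'\in(0,\eta]$ such that, for all $l\ge1$,
$$
\hat P=P^l\ \text{ wherever }\ \|(\xi_1,\xi_2)-\gamma^l(t)\|\le\eta'\ \text{ and }\ \gamma^l(t)\notin E_{l-1}. \tag{10}
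$$

*Step 4: A path onto a lane.* To prove (b), measure time from $t_*$. Let $b$ be the value of $f_2+g_2\hat\xi_3$ at time zero. For $2\lambda\le\bar d_2$, there is a slope $a$ in our list with
$$
|a-b|\le\bar d_2-\lambda,\qquad |a-b-d_2^m|\le2\lambda .
$$
Let $x$ be a grid point nearest to $(\hat\xi_1(0),\hat\xi_2(0))$, and let $\gamma=\gamma^l$ be the curve for $(m,a,x)$. It starts within distance $2s$ of $(\hat\xi_1(0),\hat\xi_2(0))$.

Put $\tilde\gamma_1=\gamma_1+\rho$, where $\rho$ is continuously differentiable, cubic on $[0,\tau]$ and zero on $[\tau,h]$. Define
$$
\tilde\gamma_2=\frac{\dot{\tilde\gamma}_1-f_1(\tilde\gamma_1)-d_1^m}{g_1(\tilde\gamma_1)} .
$$
Choose $\rho(0)$ and $\dot\rho(0)$ so that $\tilde\gamma(0)=(\hat\xi_1(0),\hat\xi_2(0))$. Both are $O(s)$, so $\rho,\dot\rho,\ddot\rho$ are $O(s/\tau^2)=O(\lambda^2)$. The path $\tilde\gamma$ satisfies the first equation of (7), equals $\gamma$ on $[\tau,h]$, and has $\dot{\tilde\gamma}_2=a+O(\lambda^2)$.

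*Step 5: The disturbance.* Set $d_i=d_i^m$ for $i\ne2$. Divide $[0,h]$ into equal intervals of length $\delta$. On the interval starting at $t'$, set
$$
d_2=a-b-\lambda\operatorname{sgn}\big(\hat\xi_2(t')-\tilde\gamma_2(t')\big).
$$
Causality of the controller makes this recursive definition possible. Put $d_2=0$ after time $h$. The disturbance satisfies Assumption 4, so $\|\hat\xi\|\le B$. Also, $d_2=d_2^m+O(\lambda)$ on $[0,h)$.

Since $n\ge3$, $\hat\xi_3$ is a state and has derivative $O(1)$. Hence $f_2+g_2\hat\xi_3=b+O(h)$ throughout, whatever the controller does. It follows that
$$
\frac{d}{dt}(\hat\xi_2-\tilde\gamma_2)=-\lambda\operatorname{sgn}\big(\hat\xi_2(t')-\tilde\gamma_2(t')\big)+O(\lambda^2).
$$
For small $\lambda$, induction over the intervals gives $|\hat\xi_2-\tilde\gamma_2|\le2\lambda\delta$. Gronwall's inequality for the known first equation gives $\hat\xi_1-\tilde\gamma_1=O(\delta)$. Choose $\delta$ so that $(\hat\xi_1,\hat\xi_2)$ stays within $\eta'$ of $\tilde\gamma$.

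By (9) and (10), $\hat P=P^l$ along the motion except at times of total measure $\tau+O(\lambda h)=O(\lambda h)$. At the other times, $\dot{\hat\xi}=F^m(\hat\xi(0),\hat\upsilon)+O(\lambda)$. At the exceptional times the discrepancy is $O(1)$. Integration proves (6). ∎

### B. Proof for Theorem 1

Take $\hat P$ from Lemma 3, and suppose that a model-based controller meets the PIC with bound $\bar\upsilon$ on it. Consider any motion $\xi$ under (3), with coefficients as in (i). We show by induction that a guide exists at every sampling time. At time zero, $\hat\xi=\xi(0)$ is a guide, since it gives $e=0$.

*Step 1: Advancing the guide.* Let $\hat\xi(t_j)$ be the guide selected at $t_j$, and let $e$ be given by (2). We will choose $\lambda$ small enough in terms of $S$ that (2) implies $\|\xi(t_j)\|\le B+1$. Put
$$
\omega=Se,\qquad \upsilon^*=-\bar\upsilon\operatorname{sgn}\omega_n,
$$
and let $m$ maximize $\omega^TF^m(\xi(t_j),\upsilon^*)$.

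The quantity $\omega^T\dot\xi$ is affine in the uncertain values $f_i,g_i,d_i$, so its maximum over them is attained at a mode. The finitely many $F^m$ are locally Lipschitz, and $\xi$ moves by $O(h)$ in one period. Therefore
$$
\omega^T\big(\xi(t_{j+1})-\xi(t_j)\big)\le h\,\omega^TF^m(\xi(t_j),\upsilon^*)-h\,\underline g_n\Delta|\omega_n|+O(h^2)\|\omega\|. \tag{11}
$$

The guide is reached in some scenario whose reference has the value $y_d(t_j)$ at $t_j$. Replace that reference by the actual one from $t_j$ on, which preserves Assumption 3. Then apply Lemma 3(b) with mode $m$. This gives a state $\hat\xi(t_{j+1})\in R_{j+1}(y_d(t_{j+1}))$. Since $\omega_n\hat\upsilon\ge\omega_n\upsilon^*$, (6) yields
$$
\omega^T\big(\hat\xi(t_{j+1})-\hat\xi(t_j)\big)\ge h\,\omega^TF^m(\hat\xi(t_j),\upsilon^*)-O(\lambda h)\|\omega\|. \tag{12}
$$

*Step 2: Choice of $S$.* Let $e^+$ be the vector in (2) at $t_{j+1}$ for this new state. The term containing $\sigma$ changes by $O(h)$ over the period. Subtracting (12) from (11) and dividing by $\lambda$ gives
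$$
\omega^T(e^+-e)\le h\Big(\omega^Tv-\frac{\underline g_n\Delta}{\lambda}|\omega_n|\Big), \tag{13}
$$
where, for a constant $C_1=O(1)$,
$$
v=\frac{F^m(\xi(t_j),\upsilon^*)-F^m(\hat\xi(t_j),\upsilon^*)}{\lambda}+C_1\frac{\omega}{\|\omega\|}.
$$
The last term is omitted if $\omega=0$.

For $i<n$, the component $F_i^m$ is affine in $\xi_{i+1}$ with coefficient in $[\underline g_i,\bar g_i]$. Apart from this, each $F_i^m(\cdot,\upsilon^*)$ depends only on $\bar\xi_i$ and is locally Lipschitz. Moreover, $(\xi-\hat\xi)/\lambda$ differs from $e$ only in its first entry, by at most one. Hence $v$ satisfies (5) with a constant $\Lambda$ independent of $S$, $\lambda$ and $\Delta$. Choose $S$ and $\kappa$ from Lemma 2 for this $\Lambda$.

*Step 3: Choice of $\lambda$.* Since $e^+-e=O(h/\lambda)$, we have $V(e^+-e)=\|S\|\,O(\lambda h)$. Expanding $V(e^+)$ and using (13) and Lemma 2,
$$
V(e^+)\le V(e)+h\Big(\tfrac12-V(e)+\kappa\omega_n^2-\frac{2\underline g_n\Delta}{\lambda}|\omega_n|+\|S\|\,O(\lambda)\Big).
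$$
Here $|\omega_n|\le\|S\|^{1/2}$, because $V(e)\le1$. Take $\lambda=c\Delta$, with $c>0$ small and independent of $\Delta$. The two terms containing $\omega_n$ then have a nonpositive sum, and the last term is at most $1/2$. Thus
$$
V(e^+)\le(1-h)V(e)+h\le1 .
$$
A guide exists at $t_{j+1}$, which completes the induction.

*Step 4: The constraints.* At $t_j$, put $\theta=(\hat\xi_1-y_d)/\psi\in(-1,1)$. By (2),
$$
z_1=\psi\theta-\lambda\sigma(\theta)+\lambda e_1,\qquad |e_1|\le\tfrac12 .
$$
For $\lambda\le(1-\theta_0)q$, the function $\theta\mapsto\psi\theta-\lambda\sigma(\theta)$ is odd and nondecreasing. Its modulus is therefore at most $\psi-\lambda$, and $|z_1(t_j)|\le\psi(t_j)-\lambda/2$.

Between samples, $z_1$ and $\psi$ change by $O(\lambda^3)$, so $|z_1|<\psi$ at all times. The input bound is immediate from (3). This proves (i). Parts (ii) and (iii) follow from Lemma 3(a), after reducing $c$ if necessary.

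Finally, if $\bar\upsilon>U_{\rm mod}$, the hypothesis of (i) holds for every $\Delta$. Hence $U_{\rm af}\le\bar\upsilon+\Delta$. Letting $\Delta\downarrow0$ and $\bar\upsilon\downarrow U_{\rm mod}$ proves (4). If $U_{\rm mod}=\infty$, (4) is immediate. ∎

## V. Examples and Discussion

The first three examples prove Theorem 2. Their lower bounds use only that the controller is causal and the same for all plants, so they also apply to learning controllers.

**Example 1 (first equation unknown).** Let $n\ge3$, all $k_i=0$, $g_1\in[1,G]$, and $g_i=1$ for $i\ge2$. Take $\psi\equiv1$, $r_0=1$, $\bar v_0=2$ and $\Omega=\{0\}$. Take $\bar d_i=c_n/G$, where $c_n>0$ is small and depends only on $n$.

*With the model.* Put $\Gamma(x)=\int_0^x dr/g_1(r)$ and $\zeta=\Gamma(\xi_1)$. Then $(\zeta,\xi_2,\dots,\xi_n)$ is an integrator chain with disturbances at most $c_n/G$.

Let $\phi$ be a fixed smooth probability density supported in $(0,1/2)$. Put $\zeta^*=\phi*\Gamma(y_d)$, with $y_d=0$ for negative times. Since $\Gamma(y_d)$ is 1-Lipschitz, the $n$th derivative of $\zeta^*$ is bounded independently of $G$. Since $\Gamma$ is increasing, $|\Gamma^{-1}(\zeta^*)-y_d|\le1/2$.

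Feed this derivative forward, and add a fixed stabilizing linear feedback of the errors of the chain. These errors start at zero and remain $O(c_n/G)$. As $\Gamma^{-1}$ is $G$-Lipschitz, $|z_1|<1$ for small $c_n$. Hence $U_{\rm mod}$ is bounded independently of $G$.

*Without the model.* Suppose that one controller meets the PIC with bound $\bar\upsilon$ on all plants. Run it with $g_1\equiv1$, $d=0$ and $y_d=\min\{t,2\}$. Then $\xi_1(2)>1$. Let $t_*$ be the first time at which $\xi_1(t)-t/2$ reaches $\xi_1(2)-1$. At that time $\xi_1$ exceeds all its earlier values, and $\xi_2\ge1/2$.

Now take a plant with $g_1=1$ up to $\xi_1(t_*)$ and $g_1=G$ beyond $\xi_1(t_*)+1/G$. The motion up to $t_*$ is unchanged. Since $|\xi_1|<3$, we have $|\zeta|<3$ and $\zeta(t)-\zeta(t_*)\le4/G$.

Lemma 1 for the integrator chain gives $|\ddot\zeta|\le C_0(3+\bar\upsilon)$, with $C_0$ independent of $G$. Starting with slope at least $1/2$, $\zeta$ must rise by at least $1/(8C_0(3+\bar\upsilon))$. Thus $U_{\rm af}\ge G/(32C_0)-3$, which proves (a).

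**Example 2 (second equation unknown).** Fix $M>0$, and let $\epsilon>0$ be small in terms of $M$. Consider
$$
\begin{aligned}
\dot\xi_1&=f_1(\xi_1)+\epsilon\xi_2+d_1,\\
\dot\xi_2&=g_2(\xi_1,\xi_2)\,\xi_3+d_2,\\
\dot\xi_3&=\epsilon^{-3}\big(w_+(\xi)-w_-(\xi)\big)+g_3(\xi_1)\upsilon+d_3 .
\end{aligned}
$$
Only $g_2\in[1,4]$ is unknown. Take $\bar d_i=\epsilon$, $\psi\equiv6$, $\bar v_0=r_0=1$, $y_d(0)=0$ and $\xi(0)=(1,0,0)$.

The smooth bounded function $f_1$ equals $1$ on $[1/2,3]$, with $f_1(0)=0$ and $f_1(4)=-1$. The smooth gain $g_3\in[\epsilon,\epsilon^{-2}]$ equals $\epsilon^{-2}$ for $\xi_1\le1+2\epsilon$ and for $\xi_1\ge3$. It equals $\epsilon$ on $[1+3\epsilon,2.5]$, so the controller must commit early to a value of $\xi_3$.

With $W=\{|\xi_1-2|\le0.01\}$, define
$$
\begin{aligned}
T_+&=\{\xi_3\ge3\}\cup\big(W\cap(\{\xi_3\ge2.2\}\cup\{\xi_3\ge1.2,\ \xi_2\le2.6\})\big),\\
T_-&=\{\xi_3\le-3\}\cup\big(W\cap(\{\xi_3\le0.9\}\cup\{\xi_3\le1.8,\ \xi_2\ge3.4\})\big).
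\end{aligned}
$$
The smooth functions $w_\pm\in[0,1]$ equal one on $T_\pm$ and vanish at distance $0.01$ or more from $T_\pm$.

*With the model.* Consider two plans, with zero input at all times not listed.

- Plan A uses $\upsilon=1$ on $[0,2\epsilon^2]$.
- Plan B uses $\upsilon=-1$ on $[0,\epsilon^2]$ and $\upsilon=1$ on $[\epsilon-2\epsilon^2,\epsilon]$.

Ignore $w_\pm$ for the moment. Until $\xi_1=3$ we have $\dot\xi_1=1+O(\epsilon)$. At $\xi_1=x_0:=1+1.1\epsilon$, plan A has $\xi_2>0$, while plan B has $\xi_2\le-0.6\epsilon+O(\epsilon^2)<0$. From then on, $\xi_3=2+O(\epsilon)$ under A and $\xi_3=1+O(\epsilon)$ under B.

Let $\Sigma$ solve $\Sigma'(x)=\frac32g_2(x,\Sigma)$ with $\Sigma(x_0)=0$. Comparing slopes at a possible meeting point shows that A stays above the graph of $\Sigma$ and B stays below it.

Use A if $\Sigma(2)\ge3$, and B otherwise. Since $0<\Sigma'\le6$, on $|\xi_1-2|\le0.02$ the chosen plan has $\xi_2\ge2.88$ or $\xi_2\le3.12$, respectively. In both cases $w_\pm$ indeed vanish along the motion.

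Once $\xi_1=3$, apply $\upsilon=-\epsilon^2(\xi_3+\tanh\xi_2)$. This keeps $|\xi_3|\le2.1$ and $|\dot\xi_2|\le9$. After three time units with $|\xi_2|\ge1$, we have $\xi_3\operatorname{sgn}\xi_2<-1/2$, so $|\xi_2|$ decreases. As $|\xi_2|\le17$ at the switch, $|\xi_2|<50$ forever and $\xi_1$ stays in $[3,4]$. Hence $U_{\rm mod}\le1$.

*Without the model.* Suppose that one controller meets the PIC with bound $M$ on all plants, and take $d=0$ and $y_d=0$. If $|\xi_3|$ reaches $3$, it grows without bound, contrary to Lemma 1. So $|\xi_3|<3$, and $\dot\xi_1=1+O(\epsilon)$ until $\xi_1=3$. Let $a$ be the value of $\xi_3$ at $\xi_1=1+3\epsilon$ when $g_2\equiv1$. We follow the motion from there to $\xi_1=2.02$.

If $a\ge3/2$, keep $g_2\equiv1$. While $w_-=0$ we have $\dot\xi_3\ge-M\epsilon$, so
$$
\xi_3\ge1.49,\qquad \xi_2\le1.02\,\xi_3+0.01 .
$$
These inequalities keep the state away from the support of $w_-$. They also place it in $T_+$ throughout $W$.

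If $a<3/2$, take $g_2=1$ for $\xi_1\le1+3\epsilon$ and $g_2=4$ for $\xi_1\ge1+4\epsilon$. This does not change $a$. While $w_+=0$ we have $\dot\xi_3\le M\epsilon$, so
$$
\xi_3\le1.51,\qquad \xi_2\ge4(\xi_1-1)\xi_3-0.01 .
$$
For $|\xi_1-2|\le0.02$, either $\xi_3\le0.9$ or $\xi_2\ge3.5$. The state thus stays away from the support of $w_+$ and lies in $T_-$ throughout $W$.

In both cases, crossing $W$ changes $\xi_3$ by at least $0.01\epsilon^{-3}$, a contradiction. Hence $U_{\rm af}\ge M$, which proves (b).

**Example 3 (no disturbances).** Remove all disturbances from Example 2. Insert a new second state $x$, with $x(0)=0$ and
$$
\dot\xi_1=f_1(\xi_1)+\epsilon x,\qquad \dot x=-x+\xi_2 .
$$
The unknown equation is now the third of four, and its coefficient may also depend on $x$. Since $|x(t)|\le\max_{[0,t]}|\xi_2|$, the lower bound and the final stabilizing phase are unchanged.

Given the model, apply $\upsilon=1$ on $[0,a\epsilon^2]$, with $a\in[1,2]$. Let $X(a)$ be the resulting value of $\xi_2$ at $\xi_1=2$ when $w_\pm$ are ignored. It is continuous in $a$. Choose $a=2$ if $X(2)\ge3$. Failing that, choose $a=1$ if $X(1)\le3$. Otherwise choose $a$ with $X(a)=3$.

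On $|\xi_1-2|\le0.02$ we have $\xi_3=a$ and $|\xi_2-X(a)|\le0.17$, so $w_\pm$ vanish in each case. Thus $U_{\rm mod}\le1$ and $U_{\rm af}\ge M$, which proves (c).

**Example 4 (the effect of the lanes).** Use the data of Example 1 with $n=4$, except that $g_1=1$ and the unknown coefficient is $g_3\in[1,G]$. Theorem 1 now applies. The integrator chain $P^0$ has $U(P^0)$ bounded independently of $G$, by Example 1.

Let $\bar\upsilon>U_{\rm mod}$. By Theorem 1(i), one controller meets the PIC with bound $\bar\upsilon+1$ for all measurable $g_3(t)\in[1,G]$. Let $Y$ be the supremum of $|\xi_4|$ over these motions with $d=0$. It is finite by Lemma 1. Tracking $\min\{t,2\}$ with $g_3=1$ forces $Y\ge3/4$.

The coefficient may switch to $1$ at any time. Lemma 1 for the first three equations therefore gives $|\xi_3|\le C_0(3+Y)\le5C_0Y$ on all these motions, with $C_0$ independent of $G$. Switching to $G$ when $|\xi_4|\ge Y/2$ moves $\xi_3$ by at least $GY^2/(8(\bar\upsilon+1))$. Hence
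$$
U_{\rm mod}\ge\frac{G}{110\,C_0}-1 .
$$
By Theorem 1, a change of the integrator chain over an arbitrarily small area raises the required input to at least a constant times $G$, for large $G$. This is so even when the change is fully known to the controller.

## VI. Conclusion

When the first two equations of a strict-feedback plant are known and the second is disturbed, a model of the remaining equations does not lower the worst-case input needed for the PIC under Assumptions 1–4. A memoryless sampled feedback matches the model-based threshold. A model of either of the first two equations, in contrast, can save an arbitrarily large factor.

The feedback (3) relies on reachable sets and lacks the low complexity of the controller in [1]. We leave open whether a simple law attains the same threshold. We also leave open whether (4) holds when only the second equation is unknown and the others are linear.

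## Appendix

### A. Proof of Lemma 1

Suppose that the claim fails. The bounds on the coefficient signals are preserved when a motion is divided by a constant. We thus obtain motions $\xi^k$ on $[0,1]$ with $\sup\|\xi^k\|=1$, while $\xi_1^k$, $\upsilon^k$ and $d^k$ tend uniformly to zero. These motions are uniformly Lipschitz, so a subsequence converges uniformly to some $\zeta\not\equiv0$ with $\zeta_1\equiv0$.

Let $\zeta_{i+1}$ be the first component that is not identically zero. On some subinterval it has constant sign and modulus at least $2\alpha>0$. Since $\bar\xi_i^k\to0$, for large $k$ the derivative $\dot\xi_i^k$ has constant sign and modulus at least $\underline g_i\alpha$ there. This contradicts $\xi_i^k\to0$. ∎

### B. Proof of Lemma 2

For positive gains $\kappa_1,\dots,\kappa_{n-1}$, define
$$
\zeta_1=e_1,\quad \zeta_{i+1}=e_{i+1}+\kappa_i\zeta_i,\qquad \nu_1=v_1,\quad \nu_{i+1}=v_{i+1}+\kappa_i\nu_i .
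$$
Let $V=4\|\zeta\|^2$. Then $V\ge4e_1^2$, $(Se)_n=4\zeta_n$, and $2e^TSv=8\sum_i\zeta_i\nu_i$.

By (5) and induction, $|\nu_i-b_ie_{i+1}|\le\Lambda_i(1+\|\bar\zeta_i\|)$, where $\Lambda_i$ depends on the gains only through $\kappa_1,\dots,\kappa_{i-1}$. For $i<n$ it follows that
$$
\zeta_i\nu_i\le-\underline g_i\kappa_i\zeta_i^2+(\Lambda_i+\bar g_i)|\zeta_i|(1+\|\zeta\|).
$$
Choose successively $\kappa_i=(1+8n(\Lambda_i+\bar g_i)^2)/\underline g_i$. Young's inequality gives
$$
\zeta_i\nu_i\le-\zeta_i^2+\frac{1+\|\zeta\|^2}{16n}.
$$
For $i=n$ the same bound holds with the extra term $(1+8n\Lambda_n^2)\zeta_n^2$. Summing and multiplying by $8$ proves the lemma with $\kappa=(1+8n\Lambda_n^2)/2$. ∎
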